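# On the Capacity Lipschitz Recurrent Language Models Need to Match Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with unbounded precision can hold a stack in one neuron, so counting bits of memory says little about its limits. We study recurrent language models (LMs) with states in $[0,1]^D$, $\Lambda$-Lipschitz update and output maps, and unlimited precision. We call $D\log(4\Lambda)$ their capacity.

We first characterize what these models represent in real time. Up to constant factors, the least capacity of a predictor equals the exponential growth rate of its approximate $k$-step behaviors.

We then determine the capacity needed to come within $\delta$ bits per token of a probabilistic context-free grammar (PCFG), on every distribution of texts of length $n$. Capacity $\tilde O(\log n/\delta)$ suffices for every PCFG, if general Lipschitz maps are allowed. Capacity $\Omega(\log n/\delta)$ is necessary for one fixed grammar, for small $\delta\ge n^{-1/5}$. On suitable texts over four letters, that grammar has perplexity below 3, while every fixed real-time model has perplexity at least $4-o(1)$, the level of guessing. The lower bounds cover saturated-sigmoid, tanh and GRU networks with arbitrary real weights.

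## 1 Introduction

A language model is judged by the probability it gives to text. Nowak et al. (2023) accordingly studied recurrent neural networks (RNNs) as distributions over strings. Building on Siegelmann and Sontag (1995), they showed that real-time RNNs simulate real-time deterministic probabilistic two-stack automata. They asked what exactly these networks represent, and how deterministic machines compare with nondeterministic devices lower in the hierarchy. For natural language, the central such device is the PCFG. Can a recurrent LM, which has stacks to spare, at least match a PCFG's perplexity?

Earlier work does not settle this. Bounds based on finite precision (Hewitt et al., 2020; Svete and Cotterell, 2023; Feng and Meng, 2026) do not constrain networks of unlimited precision. The efficiency barriers of Lin et al. (2021) and Arnon et al. (2026) rest on complexity assumptions.

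The closest results concern recognition. Some context-free languages cannot be recognized in real time by Turing machines (Rosenberg, 1967), by iterative arrays (Cole, 1969), or by piecewise-linear and polynomial dynamical systems (Moore, 1998). These arguments make the machine look up a short word in a long list. They force an error, but one such failure costs a vanishing number of bits per token.

We give an unconditional and nearly tight answer in terms of cross-entropy. Theorem 1 is a Myhill–Nerode theorem for Lipschitz recurrences. Theorem 2 uses it to show that roughly logarithmic capacity suffices to approach any PCFG. Theorem 3 shows that logarithmic capacity is necessary, by placing lookups at many scales so that one parse exploits a constant fraction of them. Table 1 summarizes the picture.

| Model to be matched | Capacity for excess loss $\delta$ per token | Where |
|---|---|---|
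| Deterministic real-time stack machine | $O(1)$, even for $\delta=0$ | §3 |
| Nondeterministic finite-state LM | $O(1/\delta)$ | §3 |
| Any PCFG | $\tilde O(\log n/\delta)$ | §4 |
| One fixed PCFG | $\Omega(\log n/\delta)$, for small $\delta\ge n^{-1/5}$ | §5 |

*Table 1: Roadmap. The tilde hides powers of $\log(\log n/\delta)$. Upper bounds allow general Lipschitz maps.*

## 2 Preliminaries

We write $\log$ for the binary logarithm and measure distances in the maximum norm. Implied constants may depend on the alphabet $\Sigma$ and on the grammar or automaton under discussion.

### 2.1 Recurrent Language Models

A **predictor** $q$ assigns to each $x\in\Sigma^*$ a distribution $q(\cdot\mid x)$ on $\Sigma\cup\{\mathrm{EOS}\}$. The chain rule turns it into an LM.

**Definition 1.** A **recurrent LM** consists of an initial state in $[0,1]^D$, update maps $F_a:[0,1]^D\to[0,1]^D$ for $a\in\Sigma\cup\{\varepsilon\}$, and an output map $O$ from states to distributions on $\Sigma\cup\{\varepsilon,\mathrm{EOS}\}$. All maps are $\Lambda$-Lipschitz, with $\Lambda\ge1$. Its **capacity** is $\kappa=D\log(4\Lambda)$. It is **real-time** if $\varepsilon$ always has probability zero.

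After rescaling the state, this includes the simple RNNs of Nowak et al. (2023), tanh networks and GRUs, with softmax or sparsemax outputs.

We score a text by a forward pass. Suppose the state is $h$ and the next symbol is $a$. With probability $O(h)_\varepsilon$ the model **pauses** and applies $F_\varepsilon$. Otherwise it incurs the **loss**
$$-\log\frac{O(h)_a}{1-O(h)_\varepsilon}$$
and consumes $a$, applying $F_a$ if $a\in\Sigma$. Either action is one **step**. For a real-time model $q$, the total loss on $y$ is $-\log q(y)$.

A **source** is a distribution on $\Sigma^n$. The **cross-entropy** $H$ of a model on a source is its expected total loss divided by $n$. Its **perplexity** is $2^H$. In all our bounds, the model may depend on $n$ and on the source.

### 2.2 Context-Free Language Models

A **context-free LM** $p$ is given by a grammar in Chomsky normal form with nonnegative real rule weights, whose parse trees have total weight at most one. Here $p(y)$ is the total weight of the parses of $y$. We assume that every nonterminal occurs in a parse of positive weight. Eliminating empty and unary rules puts any PCFG into this form on nonempty strings (see Abney et al., 1999). The loss of $p$ on $y$ is $-\log p(y)$.

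## 3 A Characterization

**Definition 2.** The **$k$-behavior** of a prefix $x$ under $q$ is the table $(q(\cdot\mid xz))_{|z|<k}$. The **growth** $\gamma(q)$ is the least $\gamma\in[1,\infty]$ such that, for every $k\ge1$, the $k$-behaviors can be covered by at most $2^{\gamma k}$ balls of radius $2^{-k}$.

**Theorem 1.** *A predictor $q$ is computed exactly by a real-time recurrent LM if and only if $\gamma(q)<\infty$. Every such LM has capacity at least $\gamma(q)$, and one exists with $D=O(\gamma(q))$ and $\Lambda=O(1)$.*

*Proof.* The $k$-behavior is a $\Lambda^k$-Lipschitz function of the state. The cube has a $(2\Lambda)^{-k}$-net with at most $(2\Lambda)^{kD}$ points, so $\gamma(q)\le\kappa$. The converse is proved in Appendix A. ∎

The first direction is the classical bound on the entropy of a Lipschitz map (Kushnirenko, 1965). For the converse, we store tables for horizons of doubling length, in the spirit of Hennie and Stearns (1966). The tables move toward the leading digits at bounded speed, which makes the update Lipschitz.

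**Deterministic machines.** Consider a probabilistic machine with any fixed number of stacks, whose move is determined by its state, its top stack symbols and the emitted symbol. Its $k$-behavior depends only on its state and the top $k$ symbols of each stack. It is therefore a recurrent LM of finite capacity. Treating $\varepsilon$ as a letter extends this to the $\Sigma$-deterministic machines of Nowak et al. (2023).

**Finite-state models.** A standard argument handles nondeterministic probabilistic automata with $s$ states. Cut the text into blocks of length $L$, and predict each block by the uniform mixture over starting states. This costs at most $\log s$ extra bits per block, and the growth is $O(L)$. Capacity $O(1/\delta)$ therefore suffices for excess cross-entropy $\delta$, however long the text is.

## 4 An Upper Bound

**Theorem 2.** *Let $p$ be a context-free LM, $n\ge2$ and $0<\delta\le1/2$. For every source on $\Sigma^n$, some real-time recurrent LM with $\Lambda=O(1)$ and*
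$$D=O\Big(\frac{\log n}{\delta}\,\log\frac{\log n}{\delta}\,\log^2\frac1\delta\Big)$$
*has cross-entropy at most that of $p$ plus $\delta$.*

We first reduce the grammar to predictors that consult one short stretch of earlier text (§4.1). We then find a useful stretch without knowing the parse (§4.2). Finally, we repeat this search and count behaviors (§4.3).

### 4.1 Local Predictors

Fix a power of two $K$ with $4\le K\le n$, and let $N=2^RK$ satisfy $n\le N<2n$. For $0\le r\le R$, partition $[1,N]$ into **level-$r$ chunks** of length $2^rK$, and also into **level-$r$ rounds** of length $2^r$. Let $C_r(t)$ be the level-$r$ chunk containing $t$, and let $c_r=N/(2^rK)$ be the number of such chunks.

**Definition 3.** A **guide** assigns a level-$r$ chunk $\varphi_r(t)$ to every level $r$ and position $t$, so that:

- **(G1)** $\varphi_{r-1}(t)$ is a half of $C_r(t)$ or a half of $\varphi_r(t)$.
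- **(G2)** There are at most $c_r$ positions where $\varphi_r$ changes and $C_r$ does not.

**Lemma 1.** *There are next-token distributions $P_t^I$ on $\Sigma$, for positions $t\le n$ and level-0 chunks $I$, with all entries at least $\delta/|\Sigma|$ and with these properties.*

1. *$P_t^I$ is determined by the offset of $t$ in $C=C_0(t)$, the displacement of $I$ from $C$ clipped to $\pm3$ chunks, and the tokens before $t$ within distance $K$ of $C\cup I$.*
2. *Every $y\in\Sigma^n$ with $p(y)>0$ has a guide such that*
$$\sum_{t\le n}-\ln P_t^{\varphi_0(t)}(y_t)\le-\ln p(y)+O\Big(\delta n+\frac{n\log K}{K}\Big).$$

See Appendix B for the proof. The guide records, at each resolution, where the most recent unfinished constituent began.

### 4.2 Following an Unknown Guide

Let $z(t,I)\in[-1,1]$ be a reward for consulting the level-0 chunk $I$ at position $t$. We choose a random chunk through $R$ nested decisions. Losing a constant fraction of the reward at each level would leave nothing. We avoid this by using the same exponential potential at every level.

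For $1\le r\le R$ and level-$r$ chunks $C,I$, the **selector** $(C,I)$ runs during the $K$ level-$r$ rounds in $C$. Its four **options** are the halves of $C$ and $I$, listed with repetition. It keeps two score vectors, initially zero, one for odd rounds and one for even rounds. In a round with score vector $s$, its distribution on options is $\sigma(o)\propto e^{s(o)}$.

Let $\lfloor\cdot\rfloor_K$ round down to a multiple of $1/K$, and put $V_0(\{t\},I)=\lfloor z(t,I)\rfloor_K$. For a round $W\subseteq C$ with halves $W_1,W_2$, selector $(C,I)$ computes
$$x(o)=\frac{V_{r-1}(W_1,o)+V_{r-1}(W_2,o)}2,\qquad V_r(W,I)=\Big\lfloor\ln\sum_o\sigma(o)e^{x(o)}\Big\rfloor_K .$$
After the round, it replaces the score vector just used by
$$s'(o)=\max\{s(o)+x(o)-m,\,-\log K\},\qquad m=\max_o\,(s(o)+x(o)).$$
Every selector is updated, whether or not it is consulted. Thus all scores and values are determined by $z$.

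The **pointer** is drawn from the top down. Set $I_R(t)=[1,N]$. On each level-$r$ round, draw $I_{r-1}$ from the distribution of selector $(C_r,I_r)$, by comparing a fresh uniform random number with its cumulative probabilities.

**Lemma 2.** *For every reward table $z$ and every guide,*
$$\mathbb E\sum_{t\le N}\big(e^{z(t,I_0(t))}-1\big)\ge\sum_{t\le N}z(t,\varphi_0(t))-O\Big(\frac{(R+1)N\log K}{K}\Big).$$

The proof is in Appendix C. Each selector is a variant of the tracking algorithm of Herbster and Warmuth (1998). Alternating two learners to obtain a delay follows Weinberger and Ordentlich (2002). Related hierarchies of learners appear in Cesa-Bianchi et al. (2017) and Coester and Lee (2019).

### 4.3 Combining Pointers

We build a mixture greedily, as in Li and Barron (1999). Put $U=\ln(|\Sigma|/\delta)$, $\lambda=1/(4+2U)$ and $J=\lceil\log(1/\delta)\rceil$. Let $q_{0,t}$ be uniform on $\Sigma$. At stage $j=1,\dots,J$, run a pointer with fresh randomness on the rewards
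$$z(t,I)=\lambda\ln\frac{P_t^I(y_t)}{q_{j-1,t}(y_t)}\quad(t\le n),\qquad z(t,I)=0\quad(t>n),$$
and set
$$q_{j,t}=\tfrac12\big(q_{j-1,t}+P_t^{I_0(t)}\big).$$
All probabilities are at least $\delta/|\Sigma|$, so $|z|\le1$. The pointer at $t$ uses only rewards before $t$. The final predictor $q$ uses $q_{J,t}$ for $t\le n$ and predicts EOS afterwards.

**Lemma 3.** *For every fixed choice of the random numbers, $\gamma(q)=O(JK)$.*

See Appendix D for the proof.

*Proof of Theorem 2.* For $|u|\le U$ we have
$$\ln\frac{1+e^u}{2}=\frac u2+\ln\cosh\frac u2\ \ge\ \frac u2+\frac{u^2}{8+4U}\ \ge\ \frac{e^{\lambda u}-1}{2\lambda}.\tag{1}$$
The first inequality follows by integrating $\tanh w\ge w/(1+w)$ for $w\ge0$. The second uses $e^w\le1+w+w^2$ for $|w|\le1$.

Fix $y$ with $p(y)>0$, take its guide from Lemma 1, and let
$$\Delta_j=\sum_{t\le n}\ln\frac{P_t^{\varphi_0(t)}(y_t)}{q_{j,t}(y_t)} .$$
Condition on the stages before $j$. By (1) and Lemma 2,
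$$\mathbb E[\Delta_{j-1}-\Delta_j]\ge\tfrac12\Delta_{j-1}-\eta,\qquad \eta=O\Big(\frac{n\log n\,\log K\,\log(1/\delta)}{K}\Big).$$
Hence $\mathbb E\Delta_J\le2^{-J}n\ln|\Sigma|+2\eta$.

Choose $K$ to be the least power of two that is at least $4$ and at least $\frac{\log n}{\delta}\log\frac{\log n}{\delta}\log\frac1\delta$. If $K\le n$, then $\eta=O(\delta n)$, and Lemma 1 gives
$$\mathbb E[-\log q(y)]\le-\log p(y)+O(\delta n)\qquad\text{for every }y\in\Sigma^n .$$
Average over the source and fix random numbers that do at least as well as the mean. Lemma 3 and Theorem 1 give the required model, after rescaling $\delta$ by a constant.

If $K>n$, use $p$ conditioned on length $n$; there is nothing to prove when $p(\Sigma^n)=0$. This predictor has $2^{O(n)}$ behaviors, so its growth is $O(K)$. ∎

## 5 A Lower Bound

Let $\Sigma=\{0,1\}^2$. The PCFG $p_\star$ has start symbol $S$ and the following rules, where $a\in\Sigma$ and $z,z',x\in\{0,1\}$:
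$$\begin{aligned}
S&\to U\ \ [\tfrac23], & S&\to U\,C\,S\ \ [\tfrac13],\\
C&\to S\ \ [\tfrac1{16}], & C&\to(z,x)\,C\,(z',z)\ \ [\tfrac{15}{128}\text{ each}],\\
U&\to\text{empty}\ \ [\tfrac12], & U&\to a\,U\,U\ \ [\tfrac18\text{ each}].
\end{aligned}$$
Thus $U$ produces uniform noise, and $C$ copies first bits into second bits in reverse order.

**Theorem 3.** *There is $c>0$ such that the following hold for all large $n$.*

*(a) For every $1\le b\le n^{1/4}$ there is a source on $\Sigma^n$ with this property. Every recurrent LM that takes at most $T$ steps per token and has $T\kappa\le b$ exceeds the cross-entropy of $p_\star$ by at least*
$$c\,\min\{1,(\log n)/b\}.$$

*(b) There is a source on $\Sigma^n$ on which $p_\star$ has perplexity below 3, while every recurrent LM that takes at most $Tn$ steps in expectation has cross-entropy at least*
$$2-O\Big(\sqrt{T\kappa\,\log\log n/\log n}\Big).$$

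For a small fixed $\delta$, Theorems 2 and 3(a) place the real-time capacity needed for $p_\star$ between $\Omega(\log n)$ and $O(\log n\log\log n)$.

### 5.1 The Cost of One Lookup

**Lemma 4.** *Let $A$ be a set of at most four letters, and let $v_1,\dots,v_m$ be independent uniform strings in $A^\ell$. Let $h$ be a random state that may depend on them. Let $i$ be uniform in $[1,m]$ and independent of $(h,v_1,\dots,v_m)$. Score $v_i$ starting from $h$. For every integer $s\ge\ell$,*
$$\mathbb E\big[\ell\log|A|-\mathrm{loss}\big]\le\frac{2s\kappa}{m}+2+2\ell\,\Pr[\mathrm{steps}>s].$$

*Proof.* Let $Q_h(v)$ be the probability that the model, generating from $h$, emits $v$ as its first $\ell$ nonempty symbols within $s$ steps. Then $\sum_vQ_h(v)\le1$. Summing over pause patterns shows that, for fixed $h$ and $v$,
$$Q_h(v)=\mathbb E\big[2^{-\mathrm{loss}}\,\mathbf 1\{\mathrm{steps}\le s\}\big].$$

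There are at most $2^s$ patterns. Each contributes a product of at most $s$ probabilities, each $\Lambda^s$-Lipschitz in $h$. So $Q_h(v)$ is $(4\Lambda)^s$-Lipschitz in $h$. Take a $(16\Lambda)^{-s}$-net of the cube with at most $2^{2s\kappa}$ points, and let $\hat h$ be the net point nearest to $h$. Then $Q_h(v)\le Q_{\hat h}(v)+|A|^{-\ell}$.

For a net point $g$, put $G_g(v)=\log\big((1+|A|^\ell Q_g(v))/2\big)$. For uniform $v$ we have $\mathbb E\,2^{G_g(v)}\le1$. Independence and Jensen's inequality give
$$m\,\mathbb E\,G_{\hat h}(v_i)=\mathbb E\sum_jG_{\hat h}(v_j)\le\log\sum_g\mathbb E\prod_j2^{G_g(v_j)}\le2s\kappa .$$

Let $X=\ell\log|A|-\mathrm{loss}$ on runs with at most $s$ steps, and $X=0$ on other runs. Then
$$\mathbb E[2^X\mid h,v_i]\le1+|A|^\ell Q_h(v_i)\le4\cdot2^{G_{\hat h}(v_i)},$$
so $\mathbb EX\le2s\kappa/m+2$. On each longer run, $\ell\log|A|-\mathrm{loss}\le2\ell$. ∎

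### 5.2 Lookups at Every Scale

*Proof of Theorem 3.* Let $\ell$ be the least power of two that is at least $n^{1/4}$. We will choose powers of two $\beta,B$ and an integer $R$ with $B\ell\beta^{R-1}=o(n)$.

**The source.** Put $\ell_r=\ell\beta^{r-1}$ for $1\le r\le R$. Let $n'=n-o(n)$ be the largest multiple of $B\ell_R$ that is at most $n$. Partition $[1,n']$ into level-$r$ **frames** of length $B\ell_r$, each made of $B$ **slots** of length $\ell_r$.

The last slot of a frame is a **target** unless it lies in the last slot of a higher-level frame. Targets are disjoint. Let $M$ be their total length. Each target independently chooses a uniform **origin** among the other $B-1$ slots of its frame. The origin and target form a **link**, whose length is that of the target.

All first bits of the text are independent and uniform, as are the second bits outside targets. The second bits of a target are the first bits of its origin, reversed.

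**The model's loss.** A token outside the targets is uniform and independent of the past, so its expected loss is at least 2.

Lemma 4 applies to each target with $m=B-1$. Indeed, the possible origins have independent uniform first bits. Pair the reversal of each with its own fresh string of first bits for the target. This gives independent uniform candidates in $\Sigma^{\ell_r}$. The choice among them is independent of the candidates and of the state before the target.

Take $s=k\ell_r$ for an integer $k\ge1$ and sum over the targets $W$:
$$\mathbb E[2n-\mathrm{loss}]\le M\Big(\frac{2k\kappa}{B-1}+\frac2\ell\Big)+\sum_W2|W|\,\Pr\big[\text{steps on }W>k|W|\big].\tag{2}$$

**The grammar's loss.** Go through the links from the highest level down. Keep a link if its frame meets neither slot of any link already kept. The kept links have disjoint slots and do not cross. Let $M'$ be their total length.

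Derive each kept link with $C$, and each remaining stretch with $U$. A matched pair of tokens costs $\log(128/15)$ bits, which is more than $0.906$ below the uniform cost of 4. A given string of length $j$ has $U$-probability
$$\tfrac12\,16^{-j}\,\mathrm{Catalan}(j)\ge\frac{4^{-j}}{2(j+1)(2j+1)}.$$
There are between $1$ and $M'/\ell$ kept links. So the polynomial factors and the remaining rules cost $O(M'\log n/\ell)=o(M')$ bits. For large $n$, every text in the support satisfies
$$-\log p_\star(y)\le2n-0.9M'.\tag{3}$$

**Part (a).** Take $\beta=16$ and $R=\lfloor(\log n)/16\rfloor$. Let $B$ be the least power of two that is at least $\max\{\log n,32b\}$. Then $B\ell_R=O(n^{3/4})$ and
$$\theta:=\sum_{i=1}^R\max\{16^{-i},1/B\}\le\tfrac1{15}+\tfrac1{16}<\tfrac12 .$$
A fraction $\max\{16^{-i},1/B\}$ of the level-$r$ last slots lie in level-$(r+i)$ last slots. Hence $M\ge(1-\theta)n'R/B\ge nR/(4B)$.

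A level-$r$ slot meets $\max\{1,16^i/B\}$ frames of level $r-i$. So a kept link of length $\ell_r$ excludes links of total length at most $2\theta\ell_r\le\ell_r$. Hence $M'\ge M/2$.

Apply (2) with $k=\lfloor T\rfloor$. The final sum vanishes, and the right side is at most $0.1M$ for large $n$. By (3), the excess cross-entropy is at least $0.35M/n=\Omega(R/B)$, as claimed.

**Part (b).** Let $B$ be the largest power of two with $B^{2B}\le\sqrt n$, so that $B=\Theta(\log n/\log\log n)$. Take $\beta=B$ and $R=2B$.

The frames at each level are now the slots of the level above. By downward induction, every frame outside the slots already kept contributes a kept link. Each level therefore covers a fraction $2/B$ of what remains, and
$$M'=\tfrac12n'\big(1-(1-2/B)^{2B}\big)\ge0.49\,n'.$$
By (3), the grammar's cross-entropy is at most $1.559+o(1)<\log3$.

By Markov's inequality, the final sum in (2) is at most $2Tn/k$. If $T\kappa\le B$, choosing $k=\lceil\sqrt{TB/\kappa}\,\rceil$ bounds (2) by $O(n\sqrt{T\kappa/B})$. Otherwise the claim is trivial. ∎

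### 5.3 Text Drawn from the Grammar

The sources above are not the grammar's own distribution. A smaller gap, still linear in $n$, holds for a grammar's own strings.

**Proposition 1.** *There is a PCFG whose distribution $p_n$, conditioned on length $n$, satisfies $\mathrm{KL}(p_n\|q)=\Omega(n/\kappa^2)$ for all large $n$ and all real-time recurrent LMs $q$ of capacity $\kappa\le n^{1/4}$.*

*Proof.* For $a\in\{0,1\}$, use the rules
$$S\to aS\ [\tfrac14]\mid C\ [\tfrac12],\qquad C\to aCa\ [\tfrac18]\mid U\ [\tfrac34],\qquad U\to aU\ [\tfrac14]\mid\#\ [\tfrac12].$$
They generate $xuz\#u^{\mathrm{rev}}$ with uniform bits. Given the total length $n$, the triple $(|x|,|u|,|z|)$ is uniform among those possible. So $\ell=|u|$ lies in $[n/(32\kappa),n/(16\kappa)]$ with probability $\Omega(1/\kappa)$.

Condition on such an $\ell$ and on $|x|\bmod\ell$. Then $u$ is a uniform choice among at least $8\kappa$ disjoint substrings. By Lemma 4 with $s=\ell$, the expected loss after $\#$ is at least $3\ell/4-2$. Under $p_n$, the suffix has entropy at most $\log n$ given the prefix through $\#$. The chain rule for KL divergence completes the proof. ∎

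## 6 Open Questions

**Question 1.** For fixed $\delta$, can the factor $\log\log n$ in Theorem 2 be removed?

**Question 2.** Can simple RNNs with rational weights approach every PCFG with $T\kappa=(\log n)^{1+o(1)}$?

**Question 3.** What capacity is needed to approach tree-adjoining grammars, or nondeterministic real-time two-stack automata?

## 7 Discussion and Conclusion

Unlimited precision gives a recurrent LM unlimited storage, but Lipschitz maps let it read that storage only at a bounded rate. Theorem 1 shows that this is the only constraint on general Lipschitz recurrences. It answers the analogue, for that class, of the first question of Nowak et al. (2023).

Our remaining results address their second question in terms of perplexity. Finite-state nondeterminism has a cost independent of text length, while context-free nondeterminism has a logarithmic cost. In particular, no deterministic real-time machine, with any number of stacks, asymptotically beats guessing on the texts of Theorem 3(b). A grammar with three nonterminals does.

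## Limitations

The constructions in Theorems 1 and 2 use general Lipschitz maps. We do not bound the size of a network computing them, and the exact power of rational simple RNNs remains open. The lower bounds assume a bounded state, so they do not cover unbounded ReLU states or LSTM cells. For models that pause, they concern the forward-pass loss of §2.1, not the probability obtained by summing over all pause patterns. All results are asymptotic, and we make no claim about training.

## A Proof of the Converse in Theorem 1

Let $\gamma=\lceil\gamma(q)\rceil$ and $k_r=24\cdot2^r$. For each $r\ge0$, fix a $2^{-k_r}$-net of the $k_r$-behaviors with at most $2^{\gamma k_r}$ points. Break all ties by a fixed order.

**Records.** At each time $a\ge0$ divisible by $2^r$, we create a level-$r$ **record**, a net point approximating the $k_r$-behavior of $y_{\le a}$. Let $a'$ be whichever of $a-7\cdot2^r$ and $a-8\cdot2^r$ is divisible by $2^{r+1}$.

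- If $a'<0$, take the net point nearest to the true behavior.
- Otherwise, start from the **parent**, the level-$(r+1)$ record created at $a'$. Restrict its table to continuations that begin with $y_{a'+1}\cdots y_a$. Since $a-a'+k_r\le k_{r+1}$, this yields a table of horizon $k_r$. Take the net point nearest to that table.

If the parent has error $e$, the new record has error at most $2e+2^{-k_r}$. By induction on $a$, every level-$r$ record has error at most $2\cdot2^{-k_r}$.

**Layout.** The configuration at time $t$ is a sequence of cells numbered $1,2,\dots$. Cell $j$ holds the $j$th lowest bit of $t$ and the tokens $y_{t-2j+1},y_{t-2j+2}$, with a padding symbol at nonpositive indices.

Level $r$ also has its own track in the cells $[2^r,6\cdot2^r)$. A new record is written on this track in the cells $[5\cdot2^r,6\cdot2^r)$, using $24\gamma$ bits per cell. It then moves one cell to the left per token, and entries leaving the track are discarded. Successive records do not overlap. Each cell meets at most three tracks, so it holds $D=O(\gamma)$ bits.

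**Updates.** We claim that the first $j$ cells at time $t+1$ are determined by $y_{t+1}$ and the first $j+1$ cells at time $t$. This is clear for the clock, the tokens and the moving entries.

Consider a level-$r$ record created at time $t+1$. It occupies cells numbered at least $5\cdot2^r$. It is determined by the lowest $r+1$ clock bits, the last $8\cdot2^r$ tokens and its parent. When there is no parent, those tokens include the whole prefix. Otherwise the parent has age $7\cdot2^r-1$ or $8\cdot2^r-1$ at time $t$, so it lies intact within the cells $[2\cdot2^r,5\cdot2^r]$. This proves the claim.

**Outputs.** The first $6\cdot2^r$ cells contain the latest level-$r$ record, its age and all tokens since its creation. They determine $q(\cdot\mid y_{\le t})$ to within $2\cdot2^{-k_r}$. Thus two reachable configurations that agree on their first $j\ge6$ cells have predictions within $4\cdot4^{-j}$. Equal configurations have equal predictions.

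**Embedding.** Let $b_{j,i}$ be bit $i$ of cell $j$, and map a configuration to the point with coordinates $h_i=\sum_j2b_{j,i}3^{-j}$. Configurations that first differ at cell $j+1$ are mapped to points at distance between $3^{-j-1}$ and $3^{-j}$. So, on reachable points, the updates are 9-Lipschitz and the output is $3^6$-Lipschitz.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend each coordinate in this way. Then clip the updates to the cube and project the output onto the simplex in the Euclidean norm. The resulting $\Lambda$ depends only on $\Sigma$. ∎

## B Proof of Lemma 1

**Cutting a parse.** We use a standard tree partition. Call a node heavy if it spans more than $K/2$ tokens.

Fewer than $2n/K$ heavy nodes have no heavy child. Each of them, with its subtree, forms a piece. Fewer still have two heavy children, and each of these forms a piece consisting of one rule and no tokens. The other heavy nodes form at most $4n/K$ chains, in which each node carries a side subtree of at most $K/2$ tokens. Cut each chain greedily into pieces of at most $K$ tokens, all but the last having more than $K/2$. In total there are at most $10n/K$ pieces.

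A piece with tokens is a partial derivation $A\Rightarrow^*uBv$ or a complete derivation $A\Rightarrow^*u$. In the second case, take $v$ to be empty. Its **type** $\tau$ consists of its nonterminals and the lengths $|u|,|v|$. Let $W_\tau(u,v)$ be the total weight of these derivations, and let $Z_\tau=\sum_{u,v}W_\tau(u,v)$. When $Z_\tau>0$, put $\mu_\tau=W_\tau/Z_\tau$.

We have $Z_\tau=O(1)$. To see this, fix one positive-weight context above each nonterminal and one positive-weight subtree below it. Attaching these maps the derivations of type $\tau$ injectively to full parses, whose total weight is at most one.

The **skeleton** of a parse lists the types and token-free rules of its pieces in preorder. It determines the position of every $u$ and $v$ in $y$. There are $K^{O(n/K)}$ skeletons, and the parses of $y$ with a given skeleton have total weight at most $2^{O(n/K)}\prod\mu_\tau(u,v)$. The heaviest skeleton therefore satisfies
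$$\sum_{\text{pieces}}-\ln\mu_\tau(u,v)\le-\ln p(y)+O(n\log K/K).\tag{4}$$

**The guide.** Let $\mathcal A(t)$ be the set of left endpoints of those spans of piece roots that contain $t$. Let $\varphi_r(t)$ be the level-$r$ chunk containing the largest element of $\mathcal A(t)$ that precedes $C_r(t)$. If there is no such element, let $\varphi_r(t)=C_r(t)$.

The element defining $\varphi_{r-1}(t)$ either lies in $C_r(t)$ or also defines $\varphi_r(t)$. This gives (G1), which is immediate in the default case.

While $t$ moves within one level-$r$ chunk, the part of $\mathcal A(t)$ preceding that chunk only shrinks. If $\varphi_r$ leaves a chunk $I$ during this time, every span starting in $I$ has ended. This can happen only once for each $I$, which gives (G2).

The span of the piece owning token $t$ starts at $\max\mathcal A(t)$. By construction, this position lies in $C_0(t)\cup\varphi_0(t)$.

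**The predictors.** For level-0 chunks $C,I$, list the following experts, with repetition if $C=I$. Here $\tau$ is a type with lengths $i,j$, the position $a$ lies in $C$ or $I$, and $a'$ lies in $C$ or among the $K$ positions before it.

- Expert $(\tau,a)$ is active for $a\le t<a+i$. It predicts the next letter of $u$ under $\mu_\tau$, given that $u$ begins with $y_a\cdots y_{t-1}$.
- Expert $(\tau,a,a')$ is active when $a'\ge a+i$ and $a'\le t<a'+j$. It predicts the next letter of $v$, given that $u=y_a\cdots y_{a+i-1}$ and that $v$ begins with $y_{a'}\cdots y_{t-1}$.

An expert predicts uniformly when it is inactive or its conditioning event has probability zero. Mix every expert with the uniform distribution, giving the latter weight $\delta$. There are $E=O(K^4)$ experts.

Let $P_t^I$, for $t\in C$, be their fixed-share mixture (Herbster and Warmuth, 1998). The weights start uniform at the beginning of $C$. After each token, apply Bayes' rule and redistribute a fraction $1/K$ of the weight uniformly. Property 1 follows from these definitions.

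Every weight stays in $[1/(KE),1]$. At time $t$, an expert predicting $e_t$ has its weight multiplied by at least $(1-1/K)\,e_t(y_t)/P_t^I(y_t)$. So, on any subinterval of $C$, the mixture loses at most $\ln(KE)+2$ nats more than any one expert.

Split $[1,n]$ at the boundaries of the strings $u,v$, at chunk boundaries, and at changes of $\varphi_0$. This gives $O(n/K)$ intervals. On each one, the expert describing the actual piece is in the list for $(C_0(t),\varphi_0(t))$. By the chain rule, these experts' losses sum to at most the left side of (4), plus $2\delta n$ for the uniform mixing. Property 2 follows. ∎

## C Proof of Lemma 2

**The pointer collects the top value.** Let
$$A_r=2^r\sum_W\mathbb E\,e^{V_r(W,I_r)},$$
where $W$ ranges over level-$r$ rounds, on each of which $I_r$ is constant. By convexity,
$$e^{V_r(W,I)}\le\sum_o\sigma(o)\,\frac{e^{V_{r-1}(W_1,o)}+e^{V_{r-1}(W_2,o)}}2 .$$
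Since $I_{r-1}$ is drawn from $\sigma$, we get $A_r\le A_{r-1}$. Using $e^v\ge1+v$,
$$\mathbb E\sum_te^{z(t,I_0(t))}\ge A_0\ge A_R\ge N+2^R\sum_WV_R(W,[1,N]).\tag{5}$$

**One selector tracks any option.** Consider one update, and write $Y=\ln\sum_o\sigma(o)e^{x(o)}$. Because $\sum_oe^{s(o)+x(o)-m}\ge1$ and $e^{-\log K}\le1/K$,
$$\sum_oe^{s'(o)}\le(1+4/K)\sum_oe^{s(o)+x(o)-m}.$$
The updated distribution therefore satisfies
$$\ln\sigma'(o)\ge\ln\sigma(o)+x(o)-Y-4/K .$$
Also $-\log K-\ln4\le\ln\sigma(o)\le0$ at all times. Sum separately over odd and even rounds, and recall that a selector has only $K$ rounds. For any consecutive rounds of one selector and any fixed option $o$, this gives
$$\sum V_r(W,I)\ge\sum x(o)-O(\log K).\tag{6}$$

**The top value dominates the guide.** We round the guide to a possible pointer trajectory $\psi$. Set $\psi_R=[1,N]$. On a level-$r$ round $W$, let $\psi_{r-1}=\varphi_{r-1}(\min W)$ if this is an option of selector $(C_r,\psi_r)$, and let $\psi_{r-1}=C_{r-1}$ otherwise. Each level-$r$ round lies within one level-$(r-1)$ chunk, so this is well defined.

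Group the level-$r$ rounds into maximal runs on which $C_{r-1}$, $\varphi_{r-1}(\min W)$ and $\psi_r$ are constant. On a run, both the selector and the option $\psi_{r-1}$ are fixed. Let $m_r$ be the number of runs, with $m_{R+1}=0$. By (G2), $m_r\le2c_{r-1}+m_{r+1}$. Hence $m_r\le4c_{r-1}$.

Put $S_r=2^r\sum_WV_r(W,\psi_r)$. Applying (6) to every run gives
$$S_r\ge S_{r-1}-2^rm_r\,O(\log K)\ge S_{r-1}-O(N\log K/K).$$

Suppose that, for every $r\ge1$, $\varphi_{r-1}$ is constant on the level-$r$ round containing $t$. Then (G1) and downward induction give $\psi_0(t)=\varphi_0(t)$. By (G2), the supposition fails at no more than $\sum_r2^rc_{r-1}=2RN/K$ positions. Thus
$$S_0\ge\sum_tz(t,\varphi_0(t))-(4R+1)N/K .$$
The last term of (5) is $S_R$, so the lemma follows. ∎

## D Proof of Lemma 3

Fix a prefix $y_{\le t}$ and consider the horizon $t+1,\dots,t+k$. All prefixes with $t\ge n$ behave alike, so assume $t<n$ and truncate the horizon at $n$. We describe each stage by $O(Kk)$ bits, so that the description and the preceding stage's $k$-behavior determine this stage's $k$-behavior. It follows that $q$ has $2^{O(JKk)}$ distinct $k$-behaviors, as required.

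Let $\rho=\min\{R,\lceil\log k\rceil\}$. Consider a round of level $r>\rho$ that meets the horizon. Because odd and even rounds use separate scores, its scores depend only on rewards at positions up to $t+k-1-2^r<t$. So the pointer $I_\rho$ on the horizon does not depend on the continuation.

Each of $I_\rho$ and $C_\rho$ takes at most two values on the horizon. Let $Z$ be the union of these at most four chunks. It has $O(Kk)$ positions and contains $O(k)$ chunks of levels at most $\rho$. Record the following.

1. The offset of $t+1$ in its level-$\rho$ chunk, the places in the horizon where $I_\rho$ changes or the text ends, and the mutual displacements of the four chunks, clipped to $\pm3$ chunks. This takes $O(\log(Kk))$ bits.
2. The tokens already read within distance $K$ of $Z$. This takes $O(Kk)$ bits.
3. For each chunk $I\subseteq Z$ of level $r\le\rho$, its value $V_r$ in the last completed level-$r$ round and, if $r\ge1$, the scores of selector $(C_r(t+1),I)$. Values are multiples of $1/K$ in $[-1,1]$. Scores are multiples of $1/(2K)$ in $[-\log K,0]$. This takes $O(k\log K)$ bits.
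4. The random numbers of the $O(k)$ rounds of levels at most $\rho$ that meet the horizon. There are only $K^{O(1)}$ score vectors, so each number matters only through its position among $K^{O(1)}$ thresholds. This takes $O(k\log K)$ bits.

Now take any continuation. By Lemma 1, items 1 and 2 determine $P_{t'}^I$ for every $t'$ in the horizon and every level-0 chunk $I\subseteq Z$. Together with the preceding stage's predictions, they determine the corresponding rewards.

A selector whose two chunks lie in $Z$ has all its options in $Z$, and a selector that starts later begins with zero scores. So item 3 lets us compute all their scores and values from the bottom up. Item 4 then determines the pointer from level $\rho$ down, and hence every prediction of the stage on the horizon. ∎
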